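\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Disc}{\mathfrak D}

\begin{document}

\title[The spherical $p+s$ spin glass at all temperatures and fields]{The spherical $p+s$ spin glass at all temperatures and external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the phase diagram of the spherical $p+s$ spin glass for all integers $2\le p<s$, all weights $\lambda\in(0,1)$, all temperatures (zero included) and all uniform external fields. This extends the zero-temperature, zero-field classification of Auffinger and Zhou, and gives the arrangement of static phases predicted by Crisanti and Leuzzi. A phase other than RS and 1-RSB occurs for some choice of weight, temperature and field if and only if $(s-p)^2+3>2(p-1)(s-1)$. When this inequality holds and $p\ge3$, exactly seven phases occur, and for suitable weights and fields the model changes phase five times as it is cooled.
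\end{abstract}

\maketitle

\section{Introduction and main results}

Fix integers $2\le p<s$, a weight $\lambda\in(0,1)$ and a field $h\ge0$. Let $H_N$ be the centered Gaussian process on $S_N=\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$ with
\[
\mathbb E H_N(\sigma^1)H_N(\sigma^2)=N\xi(\sigma^1\cdot\sigma^2/N),\qquad \xi(x)=\lambda x^p+(1-\lambda)x^s .
\]
The spherical $p+s$ model in the field $h$ has Hamiltonian $H_N^h(\sigma)=H_N(\sigma)+h\sum_i\sigma_i$.

Let $0<\beta<\infty$, and let $d\sigma$ be the uniform probability measure on $S_N$. The free energy $N^{-1}\log\int e^{\beta H_N^h}d\sigma$ converges to the minimum of the Crisanti--Sommers functional
\[
\mathcal P_\beta(\mu)=\frac12\Big(\beta^2h^2\hat\mu(0)+\int_0^1\Big[\beta^2\xi''(x)\hat\mu(x)+\frac1{\hat\mu(x)}-\frac1{1-x}\Big]dx\Big),\qquad \hat\mu(x)=\int_x^1\mu([0,t])\,dt,
\]
over probability measures $\mu$ on $[0,1]$; see \cite{CS,Tal,Chen}. For $\beta=\infty$, let $\mathcal K$ be the set of finite measures $\nu=\gamma(x)dx+\Delta\delta_1$ on $[0,1]$, where $\Delta>0$ and $\gamma$ is the distribution function of a measure $d\gamma$ on $[0,1)$. By \cite{ChenSen,JT1}, $N^{-1}\max H_N^h$ converges to the minimum over $\mathcal K$ of
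\[
\mathcal P_\infty(\nu)=\frac12\Big(\int_{[0,1]}(\xi'(x)+h^2)\,\nu(dx)+\int_0^1\frac{dx}{\nu([x,1])}\Big).
\]
Each problem has exactly one minimizer, the Parisi measure. By its \emph{support} we mean $\supp\mu$ if $\beta<\infty$, and $\supp(d\gamma)\cup\{1\}$ if $\beta=\infty$.

Auffinger and Zhou \cite{AZhou} determined the type of this support as a function of $\lambda$ when $\beta=\infty$ and $h=0$. Here we determine it as a function of all three parameters $(\lambda,\beta,h)$. We state the results first and discuss earlier work at the end of the section.

\begin{definition}[Phases]
The model is RS, 1-RSB or 2-RSB if the support has one, two or three points, respectively. The other phases are as follows, where $q_0<q_1<q_2<q_3$:
\[
\begin{array}{ll@{\qquad\quad}ll}
\text{FRSB:}&[q_1,q_2],&\text{1-FRSB}_-\text{:}&\{q_0\}\cup[q_1,q_2],\\[2pt]
\text{1-FRSB}_+\text{:}&[q_1,q_2]\cup\{q_3\},&\text{2-FRSB:}&\{q_0\}\cup[q_1,q_2]\cup\{q_3\}.
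\end{array}
\]
\end{definition}

The diagram is simplest in the following coordinates. Put $f(y)=y^p+y^s$ and
\begin{equation}\label{eq:coord}
L=\Big(\frac{1-\lambda}{\lambda}\Big)^{1/(s-p)},\qquad T=\frac{\sqrt{f(L)}}{\beta},\qquad \eta=\frac{h^2f(L)}{L}.
\end{equation}
Then $\xi(x)=f(Lx)/f(L)$, and $(\lambda,\beta,h)\mapsto(L,T,\eta)$ is a bijection onto $(0,\infty)\times[0,\infty)^2$. Cooling a given model means decreasing $T$ with $L$ and $\eta$ fixed. Let
\[
w(y)=f''(y)^{-1/2},\qquad k(y)=yf''(y)-f'(y),\qquad b_0=k^{-1}(\eta).
\]
The function $w$ is strictly decreasing, with $w(0)=\infty$ if $p\ge3$, and $k$ increases strictly from $0$ to $\infty$. Finally, set
\[
\Disc=(s-p)^2+3-2(p-1)(s-1),\qquad \kappa=\Disc+(p-1)(s-1)-2 .
\]
If $\Disc\le0$ we put $c=d=0$. If $\Disc>0$ we define $0\le c<d$ by
\begin{equation}\label{eq:cd}
c^{s-p},\ d^{s-p}=\frac{p(p-1)\big(\kappa\mp(s-p)\sqrt{\Disc}\big)}{s^2(s-1)(s-2)} .
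\end{equation}
In that case $c=0$ exactly when $p=2$. We will see that $(c,d)$ is the set where $w''<0$.

Our first theorem treats zero temperature in an arbitrary field.

\begin{theorem}[Zero temperature]\label{thm:zero}
Fix $2\le p<s$ and $\eta\ge0$, and let $T=0$. The model is RS if and only if $L\le b_0$, and exactly one of four scenarios holds. The first is:
\begin{enumerate}
\item[(I)] The model is 1-RSB for all $L>b_0$.
\end{enumerate}
In the other three there are finite constants $b_1,\dots,b_4$, depending only on $(p,s,\eta)$, such that the model is 1-RSB for $L\in(b_0,b_1]\cup[b_4,\infty)$, and:
\begin{enumerate}
\item[(II)] $b_0<d\le b_1=b_2=b_3<b_4$. The model is 2-RSB for $L\in(b_3,b_4)$.
\item[(III)] $b_0<b_1<b_2=d<b_3<b_4$. The model is 1-FRSB$_-$ for $L\in(b_1,b_2]$, 2-FRSB for $L\in(b_2,b_3)$, and 2-RSB for $L\in[b_3,b_4)$.
\item[(IV)] $b_0=b_1<b_2=d<b_3=b_4$. The model is FRSB for $L\in(b_1,b_2]$ and 1-FRSB$_+$ for $L\in(b_2,b_3)$.
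\end{enumerate}
\end{theorem}

The next theorem says which scenario holds. Write $\eta_3=k(c)$ and $\eta_4=k(d)$.

\begin{theorem}[Dependence on the field]\label{thm:field}
Let $2\le p<s$ and $\eta\ge0$.
\begin{enumerate}
\item[(i)] If $\Disc\le0$, scenario I holds for every $\eta$.
\item[(ii)] If $\Disc>0$ and $p=2$ (that is, $p=2$ and $s\ge4$), scenario IV holds for $\eta<\eta_4$ and scenario I for $\eta\ge\eta_4$.
\item[(iii)] If $\Disc>0$ and $p\ge3$, there are $\eta_1,\eta_2\in\{-\infty\}\cup[0,\eta_3)$, with $\eta_1<\eta_2$ unless both equal $-\infty$, such that the scenario is given by the table
\[
\begin{array}{c|c|c|c|c}
\eta\le\eta_1&\eta_1<\eta\le\eta_2&\eta_2<\eta<\eta_3&\eta_3\le\eta<\eta_4&\eta\ge\eta_4\\\hline
\mathrm I&\mathrm{II}&\mathrm{III}&\mathrm{IV}&\mathrm I
\end{array}
\]
\end{enumerate}
\end{theorem}

We now give the diagram at all temperatures; see Figure \ref{fig}.

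\begin{theorem}[All temperatures]\label{thm:pos}
Fix $2\le p<s$ and $\eta\ge0$. For every $L>0$ there is $T_0(L)\in[0,\infty)$, positive exactly when $L>b_0$, such that the model is RS if and only if $T\ge T_0(L)$. In scenario I it is 1-RSB whenever $T<T_0(L)$.

In scenarios II--IV there are constants $0<\theta_2\le\theta_1=\theta_3\le\theta_4$ and continuous, strictly increasing functions $Y_1\le Y_2\le Y_3\le Y_4$ on $[0,\theta_4]$, with $Y_i(0)=b_i$, such that for $0\le T<\theta_4$ the model is
\begin{enumerate}
\item[(i)] 1-FRSB$_-$ (scenario III) or FRSB (scenario IV) if $Y_1(T)<L\le Y_2(T)$;
\item[(ii)] 2-FRSB (scenario III) or 1-FRSB$_+$ (scenario IV) if $Y_2(T)<L<Y_3(T)$;
\item[(iii)] 2-RSB if $Y_3(T)\le L<Y_4(T)$ and $L>Y_2(T)$.
\end{enumerate}
At every other point $(L,T)$ with $T<T_0(L)$ the model is 1-RSB. Each $Y_i$ is affine on $[0,\theta_i]$ and equals $Y_2$ on $[\theta_i,\theta_4]$. In scenario II, $Y_1=Y_2=Y_3$. In scenario IV, $Y_3=Y_4$.
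\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15,font=\small]
\draw[->] (0,0)--(10.2,0) node[right]{$L$};
\draw[->] (0,0)--(0,4.1) node[above]{$T$};
\draw[thick] (1,0)--(6.4,2.6);
\draw[thick] (3.4,0)--(4.3,1.0);
\draw[thick] (5.4,0)--(6.4,2.6);
\draw[thick] (7.7,0)--(9,3.6);
\draw[thick,dashed] (4.3,1.0) to[bend left=9] (6.4,2.6) to[bend left=5] (9,3.6);
\fill (4.3,1.0) circle (1.3pt) (6.4,2.6) circle (1.3pt) (9,3.6) circle (1.3pt);
\node[below] at (1,0){$b_1$};\node[below] at (3.4,0){$b_2$};
\node[below] at (5.4,0){$b_3$};\node[below] at (7.7,0){$b_4$};
\draw (0.07,1.0)--(-0.07,1.0) node[left]{$\theta_2$};
\draw (0.07,2.6)--(-0.07,2.6) node[left]{$\theta_3$};
\draw (0.07,3.6)--(-0.07,3.6) node[left]{$\theta_4$};
\node at (2.8,0.3){1-FRSB$_-$};\node at (4.8,0.5){2-FRSB};
\node at (7.1,1.4){2-RSB};\node at (3.6,2.1){1-RSB};\node at (9.3,1.4){1-RSB};
\end{tikzpicture}
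\caption{A sketch of scenario III at fixed $\eta$. The curve $Y_i$ starts at $b_i$, and the solid boundaries are exactly straight. The RS region is not drawn.}
\label{fig}
\end{figure}

Equations for all the boundaries are in Section \ref{sec:bdry}. Put $Z_i=Y_i(\theta_i)$.

\begin{corollary}[Cooling]\label{cor:cool}
Fix $\lambda$ and $h$ with $L>b_0$, and let $\beta$ increase through $(0,\infty)$. In scenario I, and in the other scenarios when $L\notin(b_1,Z_4)$, the phases are RS $\to$ 1-RSB. For $b_1<L<Z_4$ they are
\begin{align*}
\mathrm{(II)}\quad&\text{RS}\to\text{1-RSB}\to\text{2-RSB}\to\underset{L>b_4}{\text{1-RSB}},\\
\mathrm{(III)}\quad&\text{RS}\to\text{1-RSB}\to\underset{L<Z_3}{\text{1-FRSB}_-}\to\underset{b_2<L<Z_3}{\text{2-FRSB}}\to\underset{L>b_3}{\text{2-RSB}}\to\underset{L>b_4}{\text{1-RSB}},\\
\mathrm{(IV)}\quad&\text{RS}\to\text{FRSB}\to\underset{L>b_2}{\text{1-FRSB}_+}\to\underset{L>b_4}{\text{1-RSB}}.
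\end{align*}
An entry with a condition beneath it is present exactly when the condition holds. Each entry that is present lasts for an interval of $\beta$ of positive length.

If $p\ge3$ and $\Disc>0$, then $b_4<Z_3$ for all $\eta<\eta_3$ close enough to $\eta_3$. For such $\eta$ and $b_4<L<Z_3$, all six entries of \textup{(III)} occur.
\end{corollary}

\begin{remark}
The classification in \cite{AZhou} is the case $T=\eta=0$. For $p\ge3$, its regions A, B, C correspond to scenarios I, II, III. In scenario III the constants $b_1,b_2,b_3,b_4$ correspond through \eqref{eq:coord} to its $\lambda_{2\to1},\lambda_{2\to1F},\lambda_{2\to2F},\lambda_{1\to2}$. The positive-temperature result of \cite{AZhou} is that the number of levels diverges as $\beta\to\infty$ when $b_2\le L\le b_3$. Theorem \ref{thm:pos} shows that the support then contains an interval for all large finite $\beta$, and gives the exact range of such $\beta$. Our proofs do not use the results of \cite{AZhou}.
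\end{remark}

\begin{remark}
As $(\lambda,\beta,h)$ vary, the number of phases is two if $\Disc\le0$, four if $\Disc>0$ and $p=2$, and seven if $\Disc>0$ and $p\ge3$. A field can create phases that are absent at $h=0$ for every $\lambda$ and $\beta$; see Example \ref{ex:39}. So the heuristic in \cite[Section 2.2]{CL13}, that a field can only simplify the order parameter, does not hold for every pair $(p,s)$.
\end{remark}

We close with the history of the problem and a word on the method. Crisanti and Leuzzi used the replica method to compute the diagram of the $2+p$ model \cite{CL04}, of the $3+16$ model \cite{CL07}, and of several models in a field \cite{CL13}. The threshold $\Disc=0$ for a change of convexity of $w$ is equation (15) of \cite{CL07}. On the rigorous side, Talagrand \cite{Tal} characterized the Parisi measure and showed that convexity of $(\xi'')^{-1/2}$ allows at most two atoms. Auffinger and Chen \cite{AC} gave FRSB examples in the $2+p$ model. Jagannath and Tobasco \cite{JT1,JT2} bounded the structure of the support by the sign changes of $((\xi'')^{-1/2})''$, at every temperature and field. Their bound reduces the problem to finitely many parameters but does not locate the phases. At zero temperature and zero field, Auffinger and Zeng \cite{AZeng} found 2-RSB models, Auffinger and Zhou \cite{AZhou} classified the $p+s$ model, and Zhou \cite{Zhou} gave bounds and criteria for mixtures of $n$ terms. For Ising spins, Aronow and Lopatto \cite{AL} recently constructed mixtures with transitions between finite levels of any depth. We know of no earlier proof of the full $p+s$ diagram for $\beta<\infty$ or for $h>0$.

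Two of our ingredients are known. Lemma \ref{lem:gaps} is a version of the convexity argument of \cite{CS,Tal,CL07,JT2}. Lemma \ref{lem:ext}(a), which identifies a Parisi measure below its largest overlap with a zero-temperature Parisi measure, is a form of the decompositions used by Subag \cite{Subag} and by Huang and Sellke \cite{HS}. We add the observation that, in the coordinates \eqref{eq:coord}, each zero-temperature solution generates a straight segment of positive-temperature solutions, and that uniqueness of the Parisi measure forbids these segments to cross. Combined with a comparison of marginally stable 1-RSB solutions (Lemma \ref{lem:compare}), this orders the phases. No polynomial inequalities in $p$ and $s$ are needed beyond the computation of $c$ and $d$.

\section{Phase boundaries and examples}\label{sec:bdry}

For $0\le a<b$, let $z>0$ solve the Crisanti--Sommers equation
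\begin{equation}\label{eq:z}
\frac{1+z}{z^2}\log(1+z)-\frac1z=\frac{f(b)-f(a)-f'(a)(b-a)}{(b-a)(f'(b)-f'(a))}.
\end{equation}
The left side is the mean of the density $(1+z)(1+zx)^{-2}$ on $[0,1]$, so it decreases strictly from $1/2$ to $0$. The right side lies in $(0,1/2)$ because $f''$ is increasing. Thus $z$ exists and is unique. Let $\ell_{a,b}$ be the affine function with
\[
\ell_{a,b}(b)=\Big(\frac{b-a}{(1+z)(f'(b)-f'(a))}\Big)^{1/2},\qquad \ell_{a,b}(a)=(1+z)\ell_{a,b}(b).
\]
Direct integration shows that it is the only positive decreasing affine function $\ell$ on $[a,b]$ with
\begin{equation}\label{eq:orth}
\int_a^b(\ell^{-2}-f'')\,dy=\int_a^b y\,(\ell^{-2}-f'')\,dy=0 .
\end{equation}
Consider the following system in the unknowns $0\le A<R$:
\begin{equation}\label{eq:marg}
\frac{A}{\ell_{A,R}(A)^2}-f'(A)=\eta,\qquad \ell_{A,R}(R)=w(R),\qquad \ell_{A,R}'\ge w'(R).
\end{equation}

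\begin{proposition}\label{prop:bdry}
\begin{enumerate}
\item[(i)] For each $\eta\ge0$, \eqref{eq:marg} has at most one solution. Scenario II or III holds if and only if there is a solution with strict inequality. In that case $b_1=R$, and the scenario is III if and only if $R<d$.
\item[(ii)] Let $p\ge3$ and $\Disc>0$. At most one $\eta\ge0$ admits a solution with $\ell'_{A,R}=w'(R)$. It is $\eta_1$, and $\eta_1=-\infty$ if there is none. The same holds for $\eta_2$ and solutions with $R=d$.
\item[(iii)] In scenarios III and IV, $b_3$ is the only $B>b_1$ with $\ell_{b_1,B}(b_1)=w(b_1)$ and $\ell'_{b_1,B}<w'(b_1)$.
\item[(iv)] In scenarios II--IV, $b_4$ is the smallest $B>b_1$ for which some $A\in[0,B)$ satisfies $A\ell_{A,B}(A)^{-2}-f'(A)=\eta$ and $\int_A^y(y-x)(\ell_{A,B}^{-2}-f'')(x)\,dx\ge0$ for all $y\in[A,B]$.
\end{enumerate}
\end{proposition}

We next define the curves $Y_i$, with $\eta$ fixed. If $\nu$ is the zero-temperature Parisi measure at $L=B$, put
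\begin{equation}\label{eq:profile}
\phi_B(y)=\frac{B}{\sqrt{f(B)}}\,\nu([y/B,1]),\qquad \Delta_B=\phi_B(B),\qquad X_B(T)=B+\Delta_BT .
\end{equation}
Let $\Sigma_B$ be the support multiplied by $B$. We will see that $\phi_B$ is constant to the left of $\Sigma_B$, equals $w$ on any interval of $\Sigma_B$, and equals $\ell_{a,b}$ between consecutive points $a<b$ of $\Sigma_B$. Also $\Delta_{b_1}=w(b_1)$ and $\Delta_{b_2}=w(b_2)$. When $b_1=0$ the first of these is a definition.

For $b_2<B\le b_4$, write the last affine piece of $\phi_B$ as $(Z(B)-y)/\theta(B)$. For $B=b_2$, define $Z(B)$ and $\theta(B)$ in the same way from the tangent to $w$ at $b_2$. Both functions are continuous and strictly increasing on $[b_2,b_4]$ (Proposition \ref{prop:family}). We set $\theta_i=\theta(b_i)$ for $i=2,3,4$, $\theta_1=\theta_3$, and
\begin{equation}\label{eq:Y}
Y_i(T)=\begin{cases}b_i+\Delta_{b_i}T,&0\le T\le\theta_i,\\ Z(\theta^{-1}(T)),&\theta_i\le T\le\theta_4.\end{cases}
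\end{equation}
Finally, for $L>b_0$, $T_0(L)$ is the smallest $T$ at which the usual RS test \cite{Tal} succeeds: for some $A\in[0,b_0]$,
\begin{equation}\label{eq:RS}
\begin{gathered}
T^2A=(\eta+f'(A))(L-A)^2,\\
f(y)-f(A)-f'(A)(y-A)\le T^2\Big(\log\frac{L-A}{L-y}-\frac{y-A}{L-A}\Big)\quad\text{for all }y\in[A,L).
\end{gathered}
\end{equation}

\begin{example}
Take $p=2$, $s=4$, $\eta=0$, so that scenario IV holds with $b_1=0$. Here $b_2=12^{-1/2}$ and $Z_2=4b_2$. By Proposition \ref{prop:bdry}(iii), $z=2b_4^2$ solves \eqref{eq:z} with right side $(2+z)/(4+4z)$, and $Z_4=b_4(1+z)/z$. Numerically $z\approx1.567$. In the variable $r=1/(2L^2)$, the points $b_2,b_4,Z_2,Z_4$ become $6$, $0.638$, $0.375$, $0.238$ to three decimals. These match the four critical values in \cite[Table 1]{CL13}.
\end{example}

\begin{example}\label{ex:39}
Take $p=3$, $s=9$. Then $\Disc=7$ and $c^6,d^6=(7\mp2\sqrt7)/252$. At $\eta=0$, a solution of \eqref{eq:marg} has $A=0$ (Lemma \ref{lem:basic}(a) and the proof of Proposition \ref{prop:bdry}), hence $1+z=Rf''(R)/f'(R)$. The inequality in \eqref{eq:marg} then reads
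\[
R^2f'(R)f'''(R)-2Rf''(R)\big(Rf''(R)-f'(R)\big)\ge0 .
\]
With $a=3R^2$ and $b=9R^8$, the left side is $-2a^2+14ab-56b^2<0$. So at $h=0$ the model is RS or 1-RSB for every $\lambda$ and $\beta$. By Theorems \ref{thm:field} and \ref{thm:pos}, all seven phases occur for suitable $h>0$ and $\beta<\infty$.
\end{example}

Section \ref{sec:tools} describes the possible supports and proves the non-crossing property. Theorems \ref{thm:zero} and \ref{thm:field} and Proposition \ref{prop:bdry} are proved in Section \ref{sec:zero}. Theorem \ref{thm:pos} and Corollary \ref{cor:cool} are proved in Section \ref{sec:pos}.

\section{The support of the Parisi measure}\label{sec:tools}

Apart from existence and uniqueness of the minimizers, we use only the following result from the literature.

\begin{theorem}[{\cite[Theorem 2]{ChenSen}; \cite[Proposition 2.1]{Tal}, \cite[Theorem 1.1, Lemma 4.1]{JT2}}]\label{thm:crit}
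\leavevmode
\begin{enumerate}
\item[(a)] A measure $\nu\in\mathcal K$ minimizes $\mathcal P_\infty$ if and only if
\[
g(x)=\int_x^1\Big(h^2+\xi'(t)-\int_0^t\frac{dr}{\nu([r,1])^2}\Big)dt
\]
satisfies $g'(1)=0$, $g\ge0$ on $[0,1]$, and $g=0$ on $\supp(d\gamma)$.
\item[(b)] A probability measure $\mu$ minimizes $\mathcal P_\beta$ if and only if $\max\supp\mu<1$ and every point of $\supp\mu$ minimizes over $[0,1)$ the function
\[
g(x)=\int_0^x\frac{x-r}{\hat\mu(r)^2}\,dr-\beta^2\big(\xi(x)+h^2x\big).
\]
\end{enumerate}
\end{theorem}

We also need the shape of $w$. With $v=s(s-1)y^{s-p}/(p(p-1))$,
\[
4(f'')^{5/2}w''=3(f''')^2-2f''f''''=p^2(p-1)^2y^{2p-6}\big(p(p-2)-2\kappa v+s(s-2)v^2\big),
\]
and $\kappa^2-p(p-2)s(s-2)=(s-p)^2\Disc$. Since $\kappa>0$ when $\Disc>0$, we obtain in all cases
\begin{equation}\label{eq:shape}
w\text{ is strictly convex on }(0,c]\text{ and on }[d,\infty),\qquad w''<0\text{ on }(c,d).
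\end{equation}

\subsection{Profiles}

The reduced field $\eta$ is fixed unless we say otherwise. Let $\phi$ be a positive, continuous, concave, nonincreasing function on $[0,B]$. Define a measure $\rho$ on $[0,B)$ and a function $G$ on $[0,B]$ by
\[
\rho([0,y])=-\phi'(y+),\qquad G''=\phi^{-2}-f'',\qquad G(B)=G'(B)=0.
\]
Note that $G''$ has the sign of $w-\phi$. We call $\phi$ a \emph{profile} of length $B$ if
\[
G'(0)=-\eta,\qquad G\ge0,\qquad G=0\text{ on }\supp\rho .
\]
Under the scaling \eqref{eq:profile}, with $G(y)=f(B)g(y/B)$, these are the conditions of Theorem \ref{thm:crit}(a). Thus $\phi_B$ is the unique profile of length $B$, and $\Sigma_B=\supp\rho\cup\{B\}$. By the same scaling, $\phi_B$ minimizes
\begin{equation}\label{eq:J}
J_{\eta,B}(\phi)=\eta\phi(0)+\int_0^B(f''\phi+1/\phi)\,dy
\end{equation}
among positive, continuous, concave, nonincreasing functions. We write $G_B$ for its function $G$, and $C_B=\{G_B=0\}\supset\Sigma_B$ for the \emph{contact set}.

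\begin{lemma}\label{lem:basic}
Let $\phi=\phi_B$ and $A=\min\Sigma_B$.
\begin{enumerate}
\item[(a)] On $C_B$ we have $G_B'=0$ and $\phi\le w$. Also $A=\min C_B\le b_0$ and $\eta=A\phi(A)^{-2}-f'(A)$.
\item[(b)] If $0<t\in C_B$, then $\phi_t$ is the restriction of $\phi$ to $[0,t]$.
\item[(c)] If $\phi(z)\ge w(z)$, then $z\ge b_0$.
\item[(d)] $\Sigma_B=\{B\}$ if and only if $B\le b_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\in C_B$, then $0\le G_B'(0)=-\eta\le0$. At the other points of $C_B$ it is clear that $G'_B=0$. Since $G_B\ge0$, it follows that $G_B''\ge0$ on $C_B$. Part (b) follows from uniqueness of the profile.

On $[0,A)$ we have $\phi=\phi(A)\le w(A)<w$, so $G_B$ is strictly convex and positive there. Integrating $G_B''$ over $[0,A]$ gives $\eta=A\phi(A)^{-2}-f'(A)\ge k(A)$. This proves (a). If $\phi(z)\ge w(z)$, then $\phi(A)=\phi(0)\ge w(z)$, so $\eta\le Af''(z)-f'(A)\le k(z)$ by convexity of $f'$. This is (c).

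If $\Sigma_B=\{B\}$, then $B=A\le b_0$. Conversely, if $B\le b_0$, the constant $(B/(\eta+f'(B)))^{1/2}$ is at most $w(B)$. Its function $G$ is then convex, and it is a profile.
\end{proof}

A \emph{gap} of $\phi_B$ is a connected component $(a,b)$ of $[A,B]\setminus C_B$. The profile is affine on each gap. A gap is \emph{left} if it contains a point $y\le c$ with $\phi_B(y)>w(y)$. It is \emph{right} if it contains such a point with $y\ge d$. It may be both.

\begin{lemma}\label{lem:gaps}
Let $(a,b)$ be a gap of $\phi_B$, and let $\ell$ be the affine function equal to $\phi_B$ on it.
\begin{enumerate}
\item[(a)] The gap is left or right. It contains a zero of $w-\ell$ and a zero of $w'-\ell'$, so $\ell'<0$. It contains points with $w>\ell$ arbitrarily close to each end.
\item[(b)] If the gap is left, then $a=A$, $w>\ell$ on $[0,a]$, and $b_0<c$.
\item[(c)] If the gap is right, then $b=B$ and $w>\ell$ on $[b,\infty)$.
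\end{enumerate}
Moreover, for every $B$, the set $C_B\cap(A,B)$ is empty, a point, or an interval contained in $[c,d]$ on which $\phi_B=w$. If $|\Sigma_B|\ge3$, then $C_B=\Sigma_B$.
\end{lemma}

\begin{proof}
The function $G_B$ is positive on the gap and vanishes with its derivative at both ends. Hence $G_B''$ is positive at points arbitrarily close to each end, and it has integral zero. So $w-\ell$ has a negative minimum at an interior point $y_0$. There $w'(y_0)=\ell'$ and $w''(y_0)\ge0$, so $y_0\notin(c,d)$. This proves (a).

In a left gap, choose $x<y\le c$ with $w(x)>\ell(x)$ and $w(y)<\ell(y)$. Both $w-\ell$ and $w-\phi_B$ are convex on $(0,c]$, so both are at least $w(x)-\ell(x)>0$ on $[0,x]$. Thus $G_B$ is strictly convex on $[0,x]$ and $a$ is its first zero. Lemma \ref{lem:basic}(c), applied slightly to the left of $y$, gives $b_0<c$. This proves (b). The proof of (c) is symmetric.

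Every gap therefore starts at $A$ or ends at $B$, so $C_B\cap(A,B)$ is connected. On an interval of $C_B$ we have $\phi_B=w$. By concavity and \eqref{eq:shape} the interval lies in $[c,d]$, and $\rho$ has density $-w''>0$ in its interior. The last assertion follows.
\end{proof}

If $a<b$ lie in $C_B$ and $\phi_B$ is affine on $[a,b]$, then $[a,b]$ contains a gap, so the slope is negative. Also \eqref{eq:orth} holds. Hence $\phi_B=\ell_{a,b}$ on $[a,b]$, as stated in Section \ref{sec:bdry}.

\begin{lemma}\label{lem:cont}
Let $(\eta_n,B_n)\to(\eta,B)$ with $B>0$. Let $\phi_n,\phi$ be the profiles and $C_n,C$ the contact sets.
\begin{enumerate}
\item[(a)] $\phi_n\to\phi$ uniformly on compact subsets of $[0,B)$, and every limit of points $x_n\in C_n$ lies in $C$.
\item[(b)] If $x\in C$ and $\phi(x)<w(x)$, then some neighborhood of $x$ contains at most one point of $C_n$ for all large $n$.
\item[(c)] The set of $(\eta,B)$ with $|\Sigma_B|\ge3$ is open in $[0,\infty)\times(0,\infty)$.
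\end{enumerate}
\end{lemma}

\begin{proof}
Write $J_n$ and $J$ for the functionals \eqref{eq:J}. Concavity gives $\phi_n(y)\ge(1-y/B_n)\phi_n(0)$, so the inequality $J_n(\phi_n)\le J_n(1)$ bounds $\phi_n(0)$. Also $|\phi_n'(y)|\le\phi_n(0)/(B_n-y)$. Hence every subsequence has a further subsequence converging locally uniformly on $[0,B)$ to a nonnegative, concave, nonincreasing $\psi$. By Fatou's lemma,
\[
J(\psi)\le\liminf J_n(\phi_n)\le\lim J_n\big(\phi(B\,\cdot/B_n)\big)=J(\phi).
\]
If $\psi\ne\phi$, strict convexity gives $J((\psi+\phi)/2)<J(\phi)$, which is impossible. So $\phi_n\to\phi$.

The functions $G_n'(y)=-\eta_n-f'(y)+\int_0^y\phi_n^{-2}$ converge to $G'$ on $[0,B)$. They are uniformly bounded, because the integral is at most $\eta_n+f'(B_n)$. Thus $G_n(x_n)=-\int_{x_n}^{B_n}G_n'\to G(x)$ whenever $x_n\to x$, which proves (a).

For (b), choose $x'<x<x''$ with $\phi(x')<w(x'')$, taking $x'=0$ if $x=0$. For large $n$, monotonicity gives $\phi_n<w$ on $[x',x'']\cap[0,B_n]$. So the nonnegative function $G_n$ is strictly convex there and has at most one zero.

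Finally, $|\Sigma_B|\le2$ means that $\phi_B$ is constant on some $[0,A]$ and affine on $[A,B]$. By (a) this property passes to limits, which proves (c).
\end{proof}

\subsection{The non-crossing property}

A \emph{state} is a number $Q>0$ together with its profile $\phi_Q$. When $\eta=0$ we also allow $Q=0$, together with an arbitrary value $\phi_0(0)=\Delta_0>0$, and we put $\Sigma_0=\{0\}$. For a state $Q$ and $T>0$, let $X_Q(T)=Q+\Delta_QT$, and extend $\phi_Q$ by
\[
\phi_Q^T(y)=\frac{X_Q(T)-y}{T},\qquad Q\le y\le X_Q(T).
\]
Define $G_Q^T$ on $[0,X_Q(T))$ by $(G_Q^T)''=(\phi_Q^T)^{-2}-f''$ and $G_Q^T(Q)=(G_Q^T)'(Q)=0$. We say that $T$ is \emph{admissible} for $Q$ if $\phi_Q^T$ is concave and $G_Q^T\ge0$.

If $\mu$ is the Parisi measure at $(L,T)$, where $T>0$, we put
\[
\Phi_{L,T}(y)=\frac LT\,\hat\mu(y/L),\qquad Q(L,T)=L\max\supp\mu .
\]

\begin{lemma}\label{lem:ext}
\begin{enumerate}
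\item[(a)] If $T$ is admissible for $Q$ and $L=X_Q(T)$, then $\Phi_{L,T}=\phi_Q^T$. Conversely, for any $L,T>0$, the restriction of $\Phi_{L,T}$ to $[0,Q]$ makes $Q=Q(L,T)$ a state for which $T$ is admissible, $L=X_Q(T)$, and $L\supp\mu=\Sigma_Q$.
\item[(b)] Let $T$ be admissible for $Q$ and $0<T'<T$. Then $T'$ is admissible for $Q$, $G_Q^{T'}>0$ on $(Q,X_Q(T'))$, and $Q(X_Q(T'),T')=Q$.
\item[(c)] If $T$ is admissible for two states $Q<Q'$, then $X_Q(T)\le X_{Q'}(T)$. If equality holds, then $\phi_Q^T=\phi_{Q'}^T$ and $G_Q^T=G_{Q'}^T$.
\item[(d)] $Q(L,T)$ is nonincreasing in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In Theorem \ref{thm:crit}(b) put $\Phi(y)=(L/T)\hat\mu(y/L)$ and $G(y)=T^2(g(y/L)-\min g)$. Then $G''=\Phi^{-2}-f''$ and $G'(0)=-\eta$, and the criterion says that the nonnegative function $G$ vanishes on $L\supp\mu$.

If $T$ is admissible for $Q$, then $\mu([0,x])=-T(\phi_Q^T)'(Lx+)$ defines a probability measure with $L\supp\mu\subset\Sigma_Q$. It satisfies the criterion with $G=G_Q^T$. Conversely, let $Q=Q(L,T)<L$. Then $\Phi_{L,T}(y)=(L-y)/T$ on $[Q,L]$ and $G(Q)=0$. If $Q>0$, then $G'(Q)=0$, so the restriction to $[0,Q]$ is a profile. If $Q=0$, then $G'(0)\ge0$ forces $\eta=0$.

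(b) To the right of $Q$ we have $\phi_Q^{T'}<\phi_Q^T$, hence $G_Q^{T'}>G_Q^T\ge0$. The function $\phi_Q^{T'}$ is concave, and the corresponding measure has an atom of mass at least $1-T'/T$ at $Q/X_Q(T')$.

(c) Suppose that $X_Q(T)\ge X_{Q'}(T)$. Since $Q<Q'$, there is $T'\in(0,T]$ with $X_Q(T')=X_{Q'}(T')$. By (a), (b) and uniqueness of the Parisi measure, $\phi_Q^{T'}=\phi_{Q'}^{T'}$. The functions $G_Q^{T'}$ and $G_{Q'}^{T'}$ have the same second derivative, the same slope at $0$ and the same minimum, so they agree. In particular $G_Q^{T'}(Q')=0$, and (b) forces $T'=T$.

(d) Let $T'<T$, $Q=Q(L,T)$ and $Q'=Q(L,T')$. If $Q'<Q$, then (b) and (c) give $L=X_{Q'}(T')\le X_Q(T')<X_Q(T)=L$.
\end{proof}

Let $0\le t<B$. We call $(t,B)$ an \emph{arch} of \emph{height} $\theta$ if $t\in C_B$, $\phi_B$ is affine with slope $-1/\theta$ on $[t,B]$, and $\theta$ is admissible for $B$. We then regard $t$ as a state by restricting $\phi_B$. Clearly $\phi_t^\theta=\phi_B^\theta$, $G_t^\theta=G_B^\theta$ and $X_t(\theta)=X_B(\theta)$. Since $G_t^\theta(B)=0$, Lemma \ref{lem:ext}(b) shows that
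\begin{equation}\label{eq:height}
\text{the height of an arch $(t,B)$ is the largest admissible value for $t$.}
\end{equation}
By Lemma \ref{lem:gaps}(c), if $t\in C_B$, $\phi_B$ is affine on $[t,B]$, and $[t,B]$ contains a right gap, then $(t,B)$ is an arch.

\begin{lemma}\label{lem:arch}
\begin{enumerate}
\item[(a)] Let $(t,B)$ be an arch of height $\theta$, let $t<Q<B$, and let $T$ be admissible for $Q$. Then $T\le\theta$. If $Q\notin C_B$, then $T<\theta$ and $X_Q(T)<X_B(\theta)$.
\item[(b)] If $(t,B)$ and $(t',B')$ are arches and $t<t'<B<B'$, then $B\in C_{B'}$.
\item[(c)] Let $(t_n,B_n)$ be arches for the fields $\eta_n$, and let $(\eta_n,t_n,B_n)\to(\eta,t,B)$ with $t<B$. Then $(t,B)$ is an arch for $\eta$, and the affine pieces over $[t_n,B_n]$ converge to the one over $[t,B]$. If $|\Sigma_B|\ge3$, then $(t,B)$ is a gap.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $T\ge\theta$. Then $\theta$ is admissible for $t$, $Q$ and $B$, so $X_t(\theta)\le X_Q(\theta)\le X_B(\theta)=X_t(\theta)$. Hence $G_Q^\theta=G_B^\theta$. This function vanishes at $Q$ and at $B$, so $Q\in C_B$, and $T=\theta$ by Lemma \ref{lem:ext}(b). If instead $T<\theta$, then $X_Q(T)\le X_B(T)<X_B(\theta)$.

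(b) Let $\theta,\theta'$ be the heights. Part (a) with $Q=t'$ gives $\theta'\le\theta$. If $B\notin C_{B'}$, then (a) for the second arch, with $Q=B$, gives $\theta<\theta'$.

(c) By Lemma \ref{lem:cont}(a), $t\in C_B$, and the affine pieces $\ell_n$ converge to an affine function $\ell$ equal to $\phi_B$ on $[t,B]$. Its slope is negative, as noted after Lemma \ref{lem:gaps}. If $y>B$ and $\ell(y)>0$, the inequality $\int_{B_n}^y(y-x)(\ell_n^{-2}-f'')(x)\,dx\ge0$ passes to the limit. So $(t,B)$ is an arch. If $|\Sigma_B|\ge3$, then $C_B=\Sigma_B$, and this set does not meet $(t,B)$.
\end{proof}

\section{The phase diagram at zero temperature}\label{sec:zero}

\subsection{Marginal 1-RSB profiles}

We say that $R$ is \emph{marginal} for $\eta$ if $\Sigma_R=\{A,R\}$ with $A<R$, and $\phi_R(R)=w(R)$. Let $\ell$ be the affine function equal to $\phi_R$ on $[A,R]$, and let $u=w-\ell$. By Lemma \ref{lem:gaps}(c) there is no right gap. Hence $(A,R)$ is a left gap, and
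\begin{equation}\label{eq:m1}
C_R=\{A,R\},\qquad b_0<c,\qquad u>0\text{ on }[0,A].
\end{equation}
The function $u$ vanishes at $R$, is negative somewhere in $(A,R)$, and is positive at points of $(A,R)$ arbitrarily close to $R$. So $u'(R)\le0$, and $u$ has a positive local maximum at some $y_1<R$. By \eqref{eq:shape}, $c<y_1<d$ and
\begin{equation}\label{eq:m2}
u'>0\text{ on }[c,y_1),\qquad u'<0\text{ on }(y_1,R),\qquad u>0\text{ on }[y_1,R).
\end{equation}
In particular $R>c$. We call $R$ \emph{degenerate} if $u'(R)=0$. In that case $R>d$ and $u>0$ on $(R,\infty)$, so $(A,R)$ is an arch. If $R$ is nondegenerate, then $u<0$ just to the right of $R$, so
\begin{equation}\label{eq:m3}
\int_R^y(y-x)(\ell^{-2}-f'')(x)\,dx<0\quad\text{for all $y>R$ close to $R$.}
\end{equation}

\begin{lemma}\label{lem:compare}
Let $R$ be marginal for $\eta$ and $\tilde R$ marginal for $\tilde\eta$. If $R=\tilde R$, then $\eta=\tilde\eta$. If $R<\tilde R$, then $\eta>\tilde\eta$ and $R$ is nondegenerate. In particular, each field has at most one marginal point.
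\end{lemma}

\begin{proof}
Objects attached to $\tilde R$ carry a tilde. For $0\le y\le R$ put
\[
F(y)=\int_y^R(x-y)(\ell^{-2}-f'')(x)\,dx .
\]
Then $F=G_R$ on $[A,R]$. By \eqref{eq:m1}, $F\ge0$ and $A$ is its only zero in $[0,R)$. The same holds for $\tilde F$.

Let $R=\tilde R$. If $\ell\ne\tilde\ell$, one of these lines lies strictly above the other on $[0,R)$. Then one of $F,\tilde F$ lies strictly above the other there, which is impossible since both have minimum zero. So $\ell=\tilde\ell$ and $A=\tilde A$, and $\eta=\tilde\eta$ by Lemma \ref{lem:basic}(a).

Now let $R<\tilde R$. Extend $F$ by zero to $[0,\tilde R]$ and put $D=\tilde F-F$. This is a $C^2$ function with $D(\tilde R)=D'(\tilde R)=0$. Its second derivative has the sign of
\[
e=\ell-\tilde\ell\ \text{ on }[0,R],\qquad e=\tilde u\ \text{ on }[R,\tilde R].
\]
We claim that for some $z\in[0,\tilde R)$ we have $e<0$ on $[0,z)$ and $e>0$ on $(z,\tilde R)$. Recall that $R>c$, and apply \eqref{eq:m2} to $\tilde u$. If $\tilde u(R)>0$, then $e>0$ on $[R,\tilde R)$, and the claim holds because $e$ is affine on $[0,R]$. If $\tilde u(R)\le0$, then $R<\tilde y_1$, and on $[0,R]$ the slope of $e$ is $\ell'-\tilde\ell'\ge\tilde u'(R)>0$. So $e$ is strictly increasing on $[0,\tilde y_1]$ and positive on $[\tilde y_1,\tilde R)$, and the claim holds again.

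It follows that $D>0$ on $[z,\tilde R)$ and that $D$ is concave on $[0,z]$. Since $D(\tilde A)=-F(\tilde A)\le0$, we get
\[
\tilde A<z,\qquad D'(\tilde A)>0,\qquad D<0\text{ on }[0,\tilde A).
\]
As $D(A)=\tilde F(A)\ge0$, this gives $\tilde A\le A$. The function $K(y)=y\ell(y)^{-2}-f'(y)-F'(y)$ has derivative $y(\ell^{-2})'\ge0$ on $[0,R]$. Using $\ell(\tilde A)<\tilde\ell(\tilde A)$ and $-F'(\tilde A)=D'(\tilde A)>0$, we conclude that
\[
\eta=K(A)\ge K(\tilde A)>\tilde A\,\tilde\ell(\tilde A)^{-2}-f'(\tilde A)=\tilde\eta .
\]

Finally, suppose that $R$ is degenerate. Then $R>d>\tilde y_1$, so $\tilde u(R)>0>\tilde u'(R)$. On $[0,R]$ the function $e$ is the tangent to $\tilde u$ at $R$, so it is positive. Hence $z=0$, contradicting $\tilde A<z$.
\end{proof}

\begin{lemma}\label{lem:bound}
For every $M>0$ there is $M'<\infty$, independent of $\eta$, with the following property. If $C_B$ contains a point $t\le M$, and $\phi_B(z)\ge w(z)$ for some $z\le M$, then $B\le M'$.
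\end{lemma}

\begin{proof}
By concavity, $\phi_B(y)\ge\phi_B(0)(B-y)/B\ge w(M)(B-y)/B$. The functions $G_B$ and $G_B'$ vanish at $t$ and $B$, so $\int_t^B\phi_B^{-2}\le f'(B)$. By the Cauchy--Schwarz inequality,
\[
f(B)-f(t)-f'(t)(B-t)=\int_t^B\frac{B-y}{\phi_B(y)^2}\,dy\le\frac B{w(M)}\int_t^B\frac{dy}{\phi_B(y)}\le\frac{B\sqrt{Bf'(B)}}{w(M)} .
\]
The left side is at least $B^s-f(M)-f'(M)B$. The right side is $O(B^{1+s/2})$, and $s>2$.
\end{proof}

\subsection{The 1-RSB phase}

Let $U=U(\eta)=\{B:|\Sigma_B|\ge3\}$. By Lemmas \ref{lem:basic}(d) and \ref{lem:cont}(c), $U$ is an open subset of $(b_0,\infty)$, and its complement in $(b_0,\infty)$ is the 1-RSB phase.

Suppose that $B\in U$ is isolated in $C_B=\Sigma_B$, and let $(t,B)$ be the last gap. Then $t>\min\Sigma_B$, so this gap is right and $\Sigma_t$ has at least two points. Thus
\begin{equation}\label{eq:last}
(t,B)\text{ is an arch},\qquad t>b_0,\qquad \Sigma_B=\Sigma_t\cup\{B\}.
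\end{equation}

\begin{proposition}\label{prop:U}
The set $U$ is nonempty if and only if one of the following mutually exclusive conditions holds:
\begin{enumerate}
\item[(a)] $c\le b_0<d$. In this case put $b_1=b_0$.
\item[(b)] There is a nondegenerate marginal point $R$. In this case put $b_1=R$.
\end{enumerate}
Then $U=(b_1,b_4)$ with $b_2:=\max(b_1,d)<b_4<\infty$. For $b_1<B\le b_2$ we have $\phi_B=w$ on $[b_1,B]$, and the phase is FRSB in case \textup{(a)} and 1-FRSB$_-$ in case \textup{(b)}.
\end{proposition}

\begin{proof}
If $b_0\ge d$, there are no left gaps by Lemma \ref{lem:gaps}(b), and no intervals of contact by Lemma \ref{lem:basic}(c). So $U=\emptyset$, and neither (a) nor (b) holds. From now on $b_0<d$, and in particular $c<d$.

\emph{Step 1: if $a>b_0$ is the left endpoint of a component of $U$, then $a$ is marginal.} We have $\Sigma_a=\{A,a\}$. Suppose that $\phi_a(a)<w(a)$, and take $B_n\in U$ decreasing to $a$. By Lemma \ref{lem:cont}(b), for large $n$ the profile $\phi_{B_n}$ has a last gap $(t_n,B_n)$ containing $a$. By \eqref{eq:last} this gap is an arch, and $A\le b_0<t_n<a<B_n$. Lemma \ref{lem:arch}(b) shows that $(A,a)$ is not an arch.

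Hence $\phi_a$ has no right gap. By Lemma \ref{lem:gaps}, $C_a=\{A,a\}$ and $\phi_a(A)<w(A)$. Now Lemma \ref{lem:cont}(a),(b) gives $|C_{B_n}|\le2$ for large $n$, a contradiction.

\emph{Step 2: $U$ is empty or a bounded interval.} If $c\le b_0$, there is no marginal point by \eqref{eq:m1}, so only $b_0$ can be the left endpoint of a component. If $b_0<c$, a profile of length at most $c$ has no right gap and no interval of contact, so $U\cap(b_0,c]=\emptyset$. Then only the marginal point, which is unique by Lemma \ref{lem:compare}, can be a left endpoint. So a nonempty $U$ is an interval $(b_1,b_4)$, with $b_1=b_0$ in the first case and $b_1$ marginal in the second.

Put $b_2=\max(b_1,d)$, and let $B\in U$ with $B>b_2$. Intervals of contact lie in $[c,d]$, so $\phi_B$ has a last gap $(t,B)$. Either $t$ ends an interval of contact, and then $t\le d$, or $\phi_t$ is 1-RSB, and then $t\le b_1$. Thus
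\begin{equation}\label{eq:trange}
b_0<t\le b_2 .
\end{equation}
Since $G_B'$ vanishes at $\min\Sigma_B$ and at $t$, we have $\phi_B=w$ at some point between them. Lemma \ref{lem:bound} gives $b_4<\infty$.

\emph{Step 3: if there is a degenerate marginal point $R$, then $U=\emptyset$.} Otherwise $b_1=b_2=R$. Take $B\in U$, with last gap $(t,B)$. Then $A<t\le R$ by \eqref{eq:trange}, where $\Sigma_R=\{A,R\}$. Since $(A,R)$ is an arch, Lemma \ref{lem:arch}(b) excludes $t<R$. If $t=R$, concavity gives $\phi_B\le\ell<w$ on $(R,B]$, which contradicts $G_B'(R)=G_B'(B)=0$.

\emph{Step 4: each of \textup{(a)} and \textup{(b)} implies $U\ne\emptyset$.} In case (a), let $b_0<B\le d$. The function $y\mapsto w(\max(y,b_0))$ is concave on $[0,B]$. Its function $G$ vanishes on $[b_0,B]$, is convex on $[0,b_0]$, and has $G'(0)=-k(b_0)=-\eta$. So it is the profile, and $\Sigma_B=[b_0,B]$.

In case (b) with $R<d$, let $R<B\le d$ and continue $\phi_R$ by $w$ on $[R,B]$. The result is concave, since $R>c$ and $\ell'>w'(R)$. Its function $G$ is $G_R$ continued by zero. So it is the profile, and $\Sigma_B=\{A\}\cup[R,B]$. In both of these situations $d\in U$, so $b_4>d$.

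It remains to treat case (b) with $R\ge d$. For $t<R$ close to $R$, the profile $\phi_t$ is 1-RSB by Step 2, and $\Delta_t<w(t)$ by Lemma \ref{lem:compare}. It is affine on $[b_0,t]$, with slope $-1/\tau$ say, and this affine piece converges to $\ell$ as $t\uparrow R$. By \eqref{eq:m3} we can fix $t$ so that $\tau$ is not admissible for $t$. Small values are admissible because $\Delta_t<w(t)$, and admissibility passes to increasing limits. So there is a largest admissible value $T$, and $T<\tau$.

We claim that $G_t^T$ vanishes at some $B>t$. Suppose not. As $y\uparrow X_t(T)$ we have $\phi_t^T(y)\to0$ and $(G_t^T)'(y)\to\infty$. So we can choose $t<y'<y''<X_t(T)$ with
\[
\Delta_t<w(y'),\qquad (G_t^T)'(y'')>0,\qquad \phi_t^T(y'')<w(X_t(T)+1).
\]
For $T'\in(T,\tau)$ close to $T$, the function $G_t^{T'}$ is then convex on $[t,y']$, positive on $[y',y'']$, and convex and increasing to the right of $y''$. So $T'$ is admissible, a contradiction. This proves the claim. The restriction of $\phi_t^T$ to $[0,B]$ is a profile with $\Sigma_B=\Sigma_t\cup\{B\}$, so $B\in U$.
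\end{proof}

\subsection{The 2-RSB and FRSB phases}

Assume that $U\ne\emptyset$. For $b_2<B<b_4$, let $(t(B),B)$ be the last gap of $\phi_B$. By \eqref{eq:last} it is an arch. In the notation of Section \ref{sec:bdry}, its height is $\theta(B)$, and $Z(B)=X_B(\theta(B))$.

\begin{proposition}\label{prop:family}
The functions $t,\theta,Z$ are continuous and extend continuously to $[b_2,b_4]$. There $t$ is nonincreasing, and $\theta$ and $Z$ are strictly increasing. Moreover:
\begin{enumerate}
\item[(a)] $t(b_2)=b_2$, $\theta(b_2)=1/|w'(b_2)|$ is admissible for $b_2$, and $Z(b_2)=X_{b_2}(\theta(b_2))$.
\item[(b)] $(t(b_4),b_4)$ is an arch of height $\theta(b_4)$, and $Z(b_4)=X_{b_4}(\theta(b_4))$.
\item[(c)] $t(b_4)=b_1$ if $b_1=b_0$, and $t(b_4)<b_1$ if $b_1$ is marginal.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b_2<B<B'<b_4$. By \eqref{eq:trange}, $B$ lies in the gap $(t(B'),B')$. Lemma \ref{lem:arch}(a) gives $\theta(B)<\theta(B')$ and $Z(B)<Z(B')$. Lemma \ref{lem:arch}(b) gives $t(B')\le t(B)$. Continuity on $(b_2,b_4)$, and statement (b) for the limits at $b_4$, follow from \eqref{eq:trange} and Lemma \ref{lem:arch}(c).

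As $B\downarrow b_2$, $t(B)$ increases to some $t\in(b_0,b_2]$. If $t<b_2$, then $(t,b_2)$ is an arch. This is impossible when $b_1<d$, since $\phi_d=w$ near $d$. It is impossible when $b_2$ is marginal, by \eqref{eq:m1} and $A\le b_0$. So the gaps shrink to $b_2$. By Lemma \ref{lem:gaps}(a), their affine pieces converge to the tangent to $w$ at $b_2$. We have $\phi_{b_2}(b_2)=w(b_2)$ and $\phi_{b_2}'(b_2-)\ge w'(b_2)$, so the continuation of $\phi_{b_2}$ by this tangent is concave. Nonnegativity of $G$ passes to the limit as in Lemma \ref{lem:arch}(c). This proves (a).

For (c), recall that $\phi_{b_4}$ is 1-RSB and that $t(b_4)\in C_{b_4}\cap[b_0,b_2]$. If $t(b_4)>b_1$, then $\phi_{b_4}=w$ on $[b_1,t(b_4)]$ by Lemma \ref{lem:basic}(b), which is impossible. So $t(b_4)\le b_1$, which settles the case $b_1=b_0$. If $t(b_4)=b_1=R$ is marginal, then $\phi_{b_4}=\phi_R$ on $[0,R]$. Being 1-RSB, $\phi_{b_4}$ equals $\ell$ on all of $[A,b_4]$. By \eqref{eq:m3}, $G_{b_4}$ then takes negative values, a contradiction.
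\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
The RS phase is given by Lemma \ref{lem:basic}(d), and scenario I is the case $U=\emptyset$. Otherwise Proposition \ref{prop:U} gives the phase for every $L\notin(b_2,b_4)$. By Proposition \ref{prop:family} we can define
\begin{equation}\label{eq:b3}
b_3=\min\{B\in[b_2,b_4]:t(B)=b_1\}.
\end{equation}
If $b_1$ is marginal and $b_1\ge d$, then $b_1=b_2=b_3$; this is scenario II. If $b_1$ is marginal and $b_1<d$, then $t(b_2)>b_1>t(b_4)$, so $b_2<b_3<b_4$; this is scenario III. If $b_1=b_0$, then $b_3=b_4$ by \eqref{eq:trange}; this is scenario IV.

For $b_2<B<b_4$ we have $\Sigma_B=\Sigma_{t(B)}\cup\{B\}$. If $B<b_3$, then $t(B)\in(b_1,b_2]$, so the phase is 2-FRSB in scenario III and 1-FRSB$_+$ in scenario IV. If $B\ge b_3$, then $t(B)\in(b_0,b_1]$, so the phase is 2-RSB.
\end{proof}

\subsection{Proof of Theorem \ref{thm:field} and Proposition \ref{prop:bdry}}

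\begin{proof}[Proof of Theorem \ref{thm:field}]
By Proposition \ref{prop:U}, scenario I holds if $b_0\ge d$, and scenario IV holds if and only if $c\le b_0<d$. This proves (i), (ii), and the part $\eta\ge\eta_3$ of (iii). Now let $p\ge3$ and $\Disc>0$, so that $\eta_3>0$.

We first note that limits of marginal points are marginal. More precisely, suppose that a sequence of fields tends to $\eta$ and that their marginal points tend to a finite $R>b_0(\eta)$. Then $\phi_R$ is 1-RSB for $\eta$, by Lemmas \ref{lem:basic}(d) and \ref{lem:cont}(c). Each profile in the sequence is affine to the right of its own $b_0$, so the affine pieces converge and $\phi_R(R)=w(R)$.

Let $E=\{\eta\in[0,\eta_3):U(\eta)\ne\emptyset\}$. This is the set of fields with a nondegenerate marginal point, which we denote by $R(\eta)$. By Lemma \ref{lem:cont}(c), $E$ is relatively open, and it contains all $\eta<\eta_3$ close to $\eta_3$ because $U(\eta_3)\ne\emptyset$. On $E$ we have $R>c$, and $R$ is strictly decreasing by Lemma \ref{lem:compare}. Its one-sided limits at points of $E$ are marginal, so it is continuous. No point is marginal for $\eta_3$, so
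\begin{equation}\label{eq:Rc}
R(\eta)\to c\quad\text{as }\eta\uparrow\eta_3 .
\end{equation}

Let $\eta\in E$, and suppose that $\eta^*=\sup\{\eta':[\eta,\eta']\subset E\}<\eta_3$. The left limit of $R$ at $\eta^*$ is marginal for $\eta^*$. It is smaller than $R(\eta)$, hence nondegenerate by Lemma \ref{lem:compare}. So $\eta^*\in E$, which contradicts the openness of $E$. Therefore $E=(\eta_1,\eta_3)\cap[0,\infty)$ for some $\eta_1\in\{-\infty\}\cup[0,\eta_3)$. By continuity, monotonicity and \eqref{eq:Rc}, the set where $R<d$ is $(\eta_2,\eta_3)\cap[0,\infty)$ for some $\eta_2\in\{-\infty\}\cup[0,\eta_3)$. This gives the table.

Suppose that $\eta_1\ge0$. Marginal points are bounded, by Lemma \ref{lem:bound} with $M=c$. So the right limit of $R$ at $\eta_1$ is marginal for $\eta_1$. Since $\eta_1\notin E$, it is degenerate, hence larger than $d$. Thus $\eta_1<\eta_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bdry}]
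By \eqref{eq:orth}, $w-\ell_{a,b}$ changes sign at least twice in $(a,b)$. Suppose that its signs there are exactly $+,-,+$. Then $\int_a^y(y-x)(\ell_{a,b}^{-2}-f'')(x)\,dx$ is convex, then concave, then convex in $y$, with double zeros at $a$ and $b$. So it is positive on $(a,b)$.

(i) A marginal profile gives a solution of \eqref{eq:marg}. Conversely, let $(A,R)$ be a solution and $u=w-\ell_{A,R}$. By \eqref{eq:shape} and $u'(R)\le0$, the signs of $u'$ on $(0,R)$ are $-,+,-$ or a part of this pattern. Since $u$ vanishes at $R$ and changes sign twice in $(A,R)$, its signs on $(0,R)$ are $+,-,+$, with both changes in $(A,R)$. Hence $y\mapsto\ell_{A,R}(\max(y,A))$ is a profile, and $R$ is marginal. Now (i) follows from Lemma \ref{lem:compare}, Proposition \ref{prop:U} and the proof of Theorem \ref{thm:zero}.

(ii) By Lemma \ref{lem:compare}, at most one field has a degenerate marginal point. Such a field lies in $[0,\eta_3)\setminus E$, so it can exist only if $\eta_1\ge0$. We saw that in this case $\eta_1$ has one. If $d$ is marginal, it is nondegenerate. So the claim about $\eta_2$ follows from the continuity and strict monotonicity of $R$ on $E$.

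(iii) By \eqref{eq:b3}, $(b_1,b_3)$ is an arch. Its affine piece is $\ell_{b_1,b_3}$, which takes the value $w(b_1)$ at $b_1$. (If $b_1=0$, let $B\uparrow b_3$ in $\phi_B(0)=w(0)$.) If its slope were at least $w'(b_1)$, strict concavity of $w$ on $[b_1,d]$ would make $G_{b_3}$ negative just to the right of $b_1$. So $b_3$ has the stated properties.

Let $B$ be any point with these properties, and let $u=w-\ell_{b_1,B}$. Since $b_1\ge c$ and $u'(b_1)>0$, \eqref{eq:shape} allows $u$ at most two zeros in $(b_1,\infty)$. So its signs there are $+,-,+$, with both changes before $B$. Hence the continuation of $\phi_{b_1}$ by $\ell_{b_1,B}$ is a profile of length $B$, and $(b_1,B)$ is an arch. If $\theta$ is its height, $B$ is the only zero of $G_{b_1}^\theta$ to the right of $b_1$. By \eqref{eq:height}, the arch $(b_1,b_3)$ has the same height, so $b_3=B$.

(iv) The stated conditions say that $y\mapsto\ell_{A,B}(\max(y,A))$ is a profile of length $B$. Indeed, they force $\ell_{A,B}(A)\le w(A)$, so $G\ge0$ on $[0,A]$ as well. Thus they hold for some $A$ exactly when $\phi_B$ is 1-RSB, and (iv) follows from Theorem \ref{thm:zero}.
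\end{proof}

\section{The phase diagram at positive temperature}\label{sec:pos}

By Lemma \ref{lem:ext}(a), the phase at $(L,T)$ is the zero-temperature phase at the length $Q(L,T)$, where length $0$ counts as RS. It remains to compare $Q(L,T)$ with $b_0,\dots,b_4$.

\begin{proof}[Proof of Theorem \ref{thm:pos}]
The case $T=0$ is Theorem \ref{thm:zero}, so let $T>0$.

\emph{The RS phase.} The model is RS if and only if $Q(L,T)\le b_0$. This always holds if $L\le b_0$. Let $L>b_0$. By Lemma \ref{lem:ext}(d), the set of RS values of $T$ is stable under increasing $T$. It contains every $T\ge L/w(L)$: then $\Phi_{L,T}\le L/T<w$ on $[0,L)$, so $G$ is strictly convex and has only one zero.

By Lemmas \ref{lem:basic}(d) and \ref{lem:ext}(a), the model is RS exactly when \eqref{eq:RS} holds for some $A\in[0,b_0]$. By compactness this is a closed condition on $T$. It fails for small $T$: for fixed $y\in(b_0,L)$, the left side of the inequality is bounded below by a positive constant, while the right side tends to $0$ with $T$, uniformly in $A$. So the RS set is $[T_0(L),\infty)$ with $0<T_0(L)<\infty$. This finishes the proof in scenario I.

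\emph{The curves.} Assume that $U\ne\emptyset$, and define $Y_i$ by \eqref{eq:Y}. By Proposition \ref{prop:family} and $t(b_3)=b_1$, the value $\theta_i$ is admissible for $b_i$ and $X_{b_i}(\theta_i)=Z(\theta^{-1}(\theta_i))$, for each $i$. So the $Y_i$ are continuous and strictly increasing. The last three sentences of the theorem are immediate from \eqref{eq:Y} and the description of the phases that follows.

\emph{The range $T\ge\theta_4$.} Suppose that $Q=Q(L,T)\in U$. Then $t(b_4)<Q<b_4$. Also $Q\notin C_{b_4}$, since a restriction of a 1-RSB profile is RS or 1-RSB. Lemma \ref{lem:arch}(a) gives $T<\theta_4$. So for $T\ge\theta_4$ the model is RS or 1-RSB.

\emph{The range $T<\theta_4$.} Call a state $b$ \emph{attained} if $T$ is admissible for $b$ and $Q(X_b(T),T)=b$. If $b>0$ is attained, then
\begin{equation}\label{eq:sign}
Q(L,T)-b\quad\text{and}\quad L-X_b(T)\quad\text{have the same sign, for every }L>0.
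\end{equation}
Indeed, write $Q=Q(L,T)$, so that $L=X_Q(T)$. If $Q=b$, then $L=X_b(T)$. If $Q\ne b$, then $L\ne X_b(T)$ because $b$ is attained, and Lemma \ref{lem:ext}(c) gives the sign.

Put $B_T=b_2$ if $T\le\theta_2$, and $B_T=\theta^{-1}(T)$ otherwise. Let $t_T=t(B_T)\in(b_0,b_2]$. Then $T$ is admissible for $t_T$ and $B_T$, and
\[
X_{t_T}(T)=X_{B_T}(T)=Y_2(T).
\]
The state $t_T$ is attained. For $T>\theta_2$, this is because the measure defined by $\phi_{B_T}^T$ has rescaled support $\Sigma_{B_T}\setminus\{B_T\}=\Sigma_{t_T}$. For $T\le\theta_2$, either $b_2$ ends an interval of $\Sigma_{b_2}$, or $b_2$ is a nondegenerate marginal point, where the slope of $\phi_{b_2}^T$ drops from $\ell'>w'(b_2)$ to $-1/T\le w'(b_2)$. By \eqref{eq:sign} for $t_T$ and Lemma \ref{lem:ext}(c) for $B_T$,
\begin{equation}\label{eq:jump}
L\le Y_2(T)\ \Rightarrow\ Q(L,T)\le t_T,\qquad L>Y_2(T)\ \Rightarrow\ Q(L,T)>B_T .
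\end{equation}
The state $b_4$ is attained by Lemma \ref{lem:ext}(b). We now distinguish two cases.

If $B_T\ge b_3$, then $t_T\le b_1$ and $Y_1(T)=Y_2(T)=Y_3(T)$.

If $B_T<b_3$, then $t_T>b_1$ and $T<\theta_3$. So $b_1$ and $b_3$ are attained, by Lemma \ref{lem:ext}(b). When $b_1=0$ we cannot use \eqref{eq:sign} for $b_1$, but we still have $Q(L,T)>0$ if and only if $L>w(0)T=Y_1(T)$. The forward implication is proved as before. Conversely, $Q(L,T)=0$ forces $G''(0)\ge0$, that is, $L/T\le w(0)$.

In both cases, \eqref{eq:sign} and \eqref{eq:jump} give, with $Q=Q(L,T)$,
\begin{align*}
Q>b_1&\iff L>Y_1(T),& b_2<Q<b_3&\iff Y_2(T)<L<Y_3(T),\\
Q>b_2&\iff L>Y_2(T),& Q<b_4&\iff L<Y_4(T).
\end{align*}
Theorem \ref{thm:zero} now gives (i)--(iii), and shows that all other points are RS or 1-RSB.

Finally, apply \eqref{eq:sign} at the points $L=Y_i(T)$, where $Q(L,T)$ is one of the attained states above. This gives
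\begin{equation}\label{eq:strict}
Y_1<Y_2<Y_3\text{ on }[0,\theta_3)\text{ in III and IV},\qquad Y_3<Y_4\text{ on }[0,\theta_4)\text{ in II and III}.
\end{equation}
In particular $Y_1\le Y_2\le Y_3\le Y_4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cool}]
Each $Y_i$ increases from $b_i$ to $Z_4$. So if $L\notin(b_1,Z_4)$, none of (i)--(iii) in Theorem \ref{thm:pos} can hold, and the phases are RS $\to$ 1-RSB. The same is true in scenario I.

Let $b_1<L<Z_4$. Put $T_i=Y_i^{-1}(L)$ if $L>b_i$, and $T_i=0$ otherwise. Up to endpoints, the phases (i), (ii), (iii) occupy the intervals $(T_2,T_1)$, $(T_3,T_2)$, $(T_4,T_3)$, and the model is 1-RSB on $(0,T_4)$. By \eqref{eq:strict}, and since $Y_1=Y_2=Y_3$ on $[\theta_3,\theta_4]$, these phases occur at positive temperature exactly under the conditions in the statement, and the intervals then have positive length.

In scenarios II and III, $Q(L,T_1)$ is $b_1$ or $t_{T_1}$, and both exceed $b_0$. So $T_1<T_0(L)$, and the model is 1-RSB on $[T_1,T_0(L))$. In scenario IV, $Q(L,T_1)=b_0$, so $T_1=T_0(L)$. This proves the three sequences.

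Now let $p\ge3$ and $\Disc>0$. For the field $\eta_3$, scenario IV holds with $b_0=b_1=c$. Let $b$ be its constant $b_4$. Since $Z(b)>b$, we can fix $B\in(d,b)$ and $L$ with $b<L<Z(B)$.

Let $\eta\uparrow\eta_3$. Eventually scenario III holds and $B\in U(\eta)$, and $b_1(\eta)\to c$ by \eqref{eq:Rc}. By Lemma \ref{lem:arch}(c), $t(B)$ and $Z(B)$ converge to their values at $\eta_3$, which exceed $c$ and $L$ respectively. So for $\eta$ close to $\eta_3$ we have $t(B)>b_1$, hence $B<b_3$ and $Z_3>Z(B)>L$.

It remains to show that $b_4(\eta)\le L$ for $\eta$ close to $\eta_3$. Otherwise $L\in U(\eta)$ along a sequence $\eta\uparrow\eta_3$. By \eqref{eq:trange} and Lemma \ref{lem:arch}(c), a subsequence of the last gaps converges to an arch $(t,L)$ for $\eta_3$, with $c\le t\le d$. For the field $\eta_3$ the profile $\phi_L$ is 1-RSB, while $\phi_t$ is FRSB if $t>c$. Hence $t=c$.

Thus $(c,b)$ and $(c,L)$ are both arches for $\eta_3$. By \eqref{eq:height} they have the same height, so $b\in C_L$. Then $\phi_L$ has a gap inside $(c,b)$. This gap does not end at $L$, so it is left, and Lemma \ref{lem:gaps}(b) gives $b_0<c$. This contradicts $b_0=c$. Therefore $b_4\le L<Z_3$ for all $\eta<\eta_3$ close to $\eta_3$.
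\end{proof}

\end{document}
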